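# SCALE-INDEPENDENT CONVERGENCE OF TWO MEMORYLESS SECANT DIRECTIONS WITH AN APPLICATION TO ANDERSON ACCELERATION

Claude

*Autonomous unpublished manuscript*

**Abstract** Gao, Zhang and Bai introduced a three-term direction satisfying the quasi-Newton equation, and a piecewise version that enforces descent. We ask whether these directions, used with unit steps and without shift or projection, converge at a speed independent of the scale of the equation. For strongly monotone $F(x)=\varepsilon(Ax-b)$ we prove that the relative residual is $O(k^{-1/(2K)})$ uniformly in all small $\varepsilon$. Here $K$ is the squared tangent of the largest angle between $x$ and $Ax$. Symmetric $4\times4$ matrices attain this exponent from suitable pairs of starting points. For symmetric $A$ and the piecewise direction, the worst exponent depends only on the multiple eigenvalues, and the uniform rate is linear if the eigenvalues are simple or the first step is $-F(x_0)$. The first direction is Anderson acceleration of depth one. Even from its usual start, it has no scale-independent linear rate determined by the condition number.

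**Keywords** Monotone equations, quasi-Newton equation, Anderson acceleration, scaling, convergence rate.

**MSC(2010)** 65F10, 65H10, 90C53.

## 1. Introduction

Let $F:R^n\to R^n$ be monotone, and suppose that a solution of
$$F(x)=0 \tag{1.1}$$
is wanted. Write $F_k=F(x_k)$, $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=F_k-F_{k-1}$. Multiplying $F$ by $\varepsilon>0$ changes neither the problem nor the Barzilai–Borwein (BB) iteration [2]. On strictly convex quadratics that iteration therefore converges linearly at a rate independent of $\varepsilon$ [4, 17].

A scalar step cannot in general satisfy the quasi-Newton equation. For this reason Gao, Zhang and Bai [9, (2.5)] derived the direction
$$d_k=-Q_kF_k,\qquad Q_k=I+\frac{(s_{k-1}-y_{k-1})y_{k-1}^\top}{\|y_{k-1}\|^2}, \tag{1.2}$$
for which $Q_ky_{k-1}=s_{k-1}$. Their piecewise direction [9, (2.6)] keeps (1.2) when
$$(F_k^\top y_{k-1})\,F_k^\top(y_{k-1}-s_{k-1})\le0, \tag{1.3}$$
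and is $-F_k$ otherwise. Their algorithm also shifts $y_{k-1}$ by a multiple of $s_{k-1}$, applies a BB step and a line search, and projects. The test (1.3) is there to give sufficient descent. It resembles the gradient restart of O'Donoghue and Candès [13].

The matrix $Q_k$ satisfies the equation that BB steps violate, but it loses their scale invariance, since it is the identity on $y_{k-1}^\perp$. This suggests the following question. *Is the quasi-Newton equation alone enough for convergence uniform in the scale of $F$, and what does the test (1.3) contribute?* We study unit steps, because other step lengths destroy the equation.

Formula (1.2) is Broyden's second update [3] of the identity. Hence $x_{k+1}=x_k+d_k$ is windowed Anderson acceleration AA(1) [1, 8], and $\varepsilon$ is its mixing parameter.

For linear problems, Toth and Kelley [16] showed that AA is no slower than the underlying contraction. Evans et al. [7] expressed the improvement through a gain at each step. De Sterck and He [5] observed that the rate depends on the start, and residual recurrences were derived in [6]. Garner, Lerman and Zhang [10] proved a strictly smaller factor for symmetric problems with spectrum not symmetric about zero. Further rates and global convergence results appear in [12, 15].

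The factors in [10, 16] tend to $1$ as $\varepsilon\to0$, and we know no earlier bound for windowed AA(1) that is uniform in $\varepsilon$. Restarted AA(1) has such a bound, since it alternates a minimal residual step with a fixed-point step [11]. The comparison of windowing with restarting is left open in [6, 10, 11].

For $F(x)=\varepsilon(Ax-b)$ with $\langle Ax,x\rangle>0$ for $x\neq0$, we prove the following.

- Both directions reduce the residual like $O(k^{-1/(2K)})$, uniformly in small $\varepsilon$. For symmetric $A$ with condition number $\kappa$, the exponent is $2\kappa/(\kappa-1)^2$ (Theorem 3.1).
- For symmetric $A$, the test (1.3) makes the uniform rate linear if the start is the usual one or the eigenvalues are simple. From arbitrary starting pairs, only the multiple eigenvalues enter the exponent (Theorem 3.2).
- These exponents cannot be improved for arbitrary starting pairs (Theorem 4.1).
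- In the limit $\varepsilon\to0$, windowed AA(1) from the usual start can be arbitrarily slower than restarted AA(1), on symmetric $4\times4$ problems with $\kappa$ as close to $1$ as desired (Theorem 5.1).

The slow mechanism is a relative of the jamming of the Fletcher–Reeves method described by Powell [14].

Section 2 sets up the iteration, and Section 3 proves the upper bounds. Section 4 constructs slowly convergent examples. Section 5 treats Anderson acceleration from the usual start, and Section 6 concludes.

## 2. Development of the iteration

**Algorithm 2.1.**

**Step 0.** Either choose $x_0$ and put $x_1=x_0-F_0$ (*standard start*), or choose $x_0\ne x_1$ (*two-point start*). Set $k=1$.

**Step 1.** If $F_k=0$, stop and let all later iterates equal $x_k$.

**Step 2.** In *Method I*, compute $d_k$ by (1.2). In *Method II*, use (1.2) if (1.3) holds, and $d_k=-F_k$ otherwise.

**Step 3.** Put $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 1.

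We call step $k$ a *secant step* if it uses (1.2), and a *plain step* otherwise. Step $0$ of the standard start is plain. The chosen starting points never depend on $\varepsilon$. We use these hypotheses.

(H1) $F(x)=\varepsilon(Ax-b)$, where $A$ is not a multiple of $I$ and $\mu:=\min_{\|x\|=1}\langle Ax,x\rangle>0$.

(H2) $0<\varepsilon\le\bar\varepsilon:=\min_{x\ne0}\langle Ax,x\rangle/\|Ax\|^2$.

(H3) $A$ is symmetric.

Define
$$g_k=Ax_k-b,\qquad \mathcal E_k=\sup_{0<\varepsilon\le\bar\varepsilon}\|g_k\|,\qquad K=\max_{x\ne0}\frac{\|Ax\|^2\|x\|^2}{\langle Ax,x\rangle^2}-1>0 .$$
Under (H3) we have $\bar\varepsilon=1/\lambda_{\max}$, and the Kantorovich inequality gives $K=(\kappa-1)^2/(4\kappa)$.

Let $W=I-\varepsilon A$ and $h_k=g_{k+1}-g_k$, and let $P_h$ be the orthogonal projector onto $h^\perp$. Put $u_k=P_{h_{k-1}}g_k$ at a secant step and $u_k=g_k$ at a plain step. Substitution gives the known recurrence [6]
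$$g_{k+1}=Wu_k . \tag{2.1}$$
By (H2), $\|W\|^2\le1-\mu\varepsilon$, so
$$\|u_{k+1}\|\le\|g_{k+1}\|\le e^{-\mu\varepsilon/2}\|u_k\| . \tag{2.2}$$
If $u_k=0$, the iteration terminates. In proving upper bounds we may therefore assume $u_k\ne0$.

**Lemma 2.1.** *Under (H1)–(H2), $\langle u_k,h_k\rangle=-\varepsilon\langle Au_k,u_k\rangle$ and $h_{k+1}=W(u_{k+1}-u_k)$. If step $k+1$ is a secant step, then*
$$u_{k+1}-u_k=\varepsilon\Big(\frac{\langle Au_k,u_k\rangle}{\|h_k\|^2}h_k-P_{h_k}Au_k\Big). \tag{2.3}$$
*The test (1.3) at step $k+1$ is equivalent to*
$$\langle Au_k,u_k+h_k\rangle\,\langle Wu_k,WA^{-1}h_k\rangle\le0 . \tag{2.4}$$
*It holds whenever $u_k=g_k$.*

**Proof.** The first identities follow from (2.1) and $\langle u_k,g_k\rangle=\|u_k\|^2$. In particular $h_k\ne0$. Expanding $u_{k+1}=P_{h_k}(u_k-\varepsilon Au_k)$ gives (2.3).

Since $y_k=\varepsilon h_k$ and $s_k=A^{-1}h_k$, the test reads
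$$\langle g_{k+1},h_k\rangle\langle g_{k+1},WA^{-1}h_k\rangle\ge0 .$$
The first factor equals $-\varepsilon\langle Au_k,u_k+h_k\rangle$, which gives (2.4).

If $u_k=g_k$, then $h_k=-\varepsilon Au_k$. The factors in (2.4) become $\langle Au_k,Wu_k\rangle\ge0$ and $-\varepsilon\|Wu_k\|^2$. $\square$

**Remark 2.1.** The shift must be omitted for our question to be meaningful. With a fixed shift $r>0$, one has $\|d_k\|\le(2+1/r)\|F_k\|$ [9, Lemma 3.3], so unit steps tend to zero with $\varepsilon$.

**Remark 2.2.** The affine hypothesis cannot simply be dropped. Let $F=\varepsilon(\varphi(x^{(1)}),x^{(2)})$ with $\varphi(t)=2t-1+\sqrt{1+t^2}$, and start from $(2,1)$ and $(1,1)$. As $\varepsilon\to0$, both methods tend to the secant method for the strictly convex function $\varphi$, which does not terminate. The second coordinate stays equal to $1$.

## 3. Convergence analysis

For small $\varepsilon$, short and long steps alternate, so we analyze pairs of steps. At each index put
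$$\hat u=\frac u{\|u\|},\quad e=\frac h{\|h\|},\quad T=\frac{\|u\|}{\|h\|},\quad R=\langle A\hat u,\hat u\rangle,\quad \omega=\frac{\|P_eA\hat u\|^2}{R^2}-1\le K,$$
$$\Phi=1+T^2,\qquad \Psi=\frac{\Phi}{(1-\varepsilon R\Phi)^2}.$$
The denominator of $\Psi$ removes an oscillation of relative size $\varepsilon T$ from $\Phi$. This lets us follow the iteration for order $1/\varepsilon$ steps. By rescaling we may take $\mu=1$. The constants in the next lemma then depend only on $\|A\|$.

**Lemma 3.1.** *Under (H1)–(H2), there is $c_0>0$ with the following properties.*

*(i) Suppose that $\varepsilon\Phi_k\le c_0$ and that steps $k+1$ and $k+2$ are secant steps. Then $\Phi\le\Psi\le2\Phi$ at $k$ and at $k+2$, and*
$$\Psi_{k+2}=\Psi_k+\omega_k+O(\varepsilon\Psi_k), \tag{3.1}$$
$$\|u_{k+2}\|^2=(1-\Phi_{k+2}^{-1})(1+O(\varepsilon))\|u_k\|^2 . \tag{3.2}$$
*If $T=T_k$ is large, then, with errors $O(T^{-2}+\varepsilon T)$,*
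$$\hat u_{k+2}\approx\hat u_k+\frac{e_k}{T},\qquad e_{k+2}\approx e_k-\frac{P_{e_k}A\hat u_k}{R_kT}. \tag{3.3}$$

*(ii) Suppose that $\varepsilon\le c_0$ and $u_k=g_k$. Then $\Phi_{k+1}\le\Psi_{k+1}\le2(1+K)$, and (3.2) holds with $k+1$ in place of $k+2$.*

**Proof.** (i) Normalize $\|u_k\|=1$ and drop the index $k$. Lemma 2.1 gives $\langle u,e\rangle=-\varepsilon RT$ and
$$u_{k+1}=u+\varepsilon p,\qquad h_{k+1}=\varepsilon Wp,\qquad p=RTe-P_eAu .$$
Put $S=\|p\|/R$, so that $S^2=\Phi+\omega$. Since $\langle P_eAu,u\rangle=R(1+O(\varepsilon T))$, we have $\omega\ge-1/2$ for small $c_0$. Thus $S^2$ is comparable to $\Phi$, and
$$\varepsilon=O(S^{-2}),\qquad T/S=1+O(S^{-2}),\qquad \langle u,p\rangle=O(1).$$
With $\sigma=\langle(A+A^\top)u,e\rangle$, it follows that
$$\|u_{k+1}\|^2=1+O(\varepsilon),\qquad \rho:=\frac{\langle Au_{k+1},u_{k+1}\rangle}{R}=1+\varepsilon T\sigma+O(\varepsilon).$$

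Apply (2.3) again:
$$v:=u_{k+2}-u_{k+1}=\frac{\rho R\,Wp}{\|Wp\|^2}+v',\qquad v'\perp Wp,\quad v'=O(\varepsilon).$$
Hence $\|v\|$ and $\|h_{k+2}\|=\|Wv\|$ both equal $(\rho/S)(1+O(\varepsilon))$. Since $u_{k+2}\perp Wp$, we have $\langle u_{k+2},v\rangle=O(\varepsilon)$, and so
$$\|u_{k+2}\|^2+\|h_{k+2}\|^2=1+O(\varepsilon).$$
This proves (3.2). It also gives
$$\Phi_{k+2}^{-1/2}=\frac\rho S(1+O(\varepsilon))=\frac1S+\varepsilon\sigma+O\Big(\frac\varepsilon S\Big). \tag{3.4}$$
In particular $\Phi_{k+2}=O(\Phi)$, so $\Phi\le\Psi\le2\Phi$ at both indices if $c_0$ is small.

Next, $v=(\rho/S)e+O(S^{-2})$, $u_{k+1}=u+O(1/S)$ and $\|u_{k+2}\|^2=1+O(S^{-2})$. Therefore
$$R_{k+2}=\rho(R+\sigma/S)+O(S^{-2}).$$
The first expression in (3.4) then yields $R_{k+2}\Phi_{k+2}^{1/2}=RS+\sigma+O(1/S)$. The terms in $\sigma$ cancel in
$$\Psi_{k+2}^{-1/2}=\Phi_{k+2}^{-1/2}-\varepsilon R_{k+2}\Phi_{k+2}^{1/2}
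=\frac{1-\varepsilon RS^2+O(\varepsilon)}{S}=\frac{1-\varepsilon R\Phi}{S}(1+O(\varepsilon)).$$
Since $S^2=\Phi+\omega$, this is (3.1).

Finally, $u_{k+2}=u+\varepsilon p+v$, and the direction of $Wv$ is $p/(RS)+O(\varepsilon S)$. These two facts give (3.3).

(ii) Here $h_k=-\varepsilon Au_k$, and step $k+1$ is a secant step. With $\|u_k\|=1$, (2.3) gives
$$v=u_{k+1}-u_k=-\frac{R\,Au_k}{\|Au_k\|^2}.$$
Thus $\|u_{k+1}\|^2+\|v\|^2=1$ and $\|v\|^{-2}\le1+K$. Since $\|h_{k+1}\|=\|v\|(1+O(\varepsilon))$, the claims follow. $\square$

We now select indices $k_1<k_2<\cdots$. Take $k_1=1$, except that $k_1=2$ for a two-point start with $u_1=g_1$. If steps $k_j+1$ and $k_j+2$ are secant steps, put $k_{j+1}=k_j+2$ and call the transition *regular*. Otherwise exactly one of them is plain, and $k_{j+1}$ is the index following it. Then $k_j\le3j$. Write $\psi_j=\Psi_{k_j}$.

There are $B_0,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, we have $\Phi\le\Psi\le B_0$ at $k_1$ and after every transition that is not regular. This follows from Lemma 3.1(ii), except for a two-point start with $u_1\neq g_1$. In that case $h_1\to u_1-g_1\neq0$ as $\varepsilon\to0$. For the standard start, $B_0$ and $\varepsilon_0$ depend only on $\|A\|/\mu$.

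Whenever $\varepsilon\Phi_{k_j}\le c_0$, Lemma 3.1 and (2.2) give
$$\|u_{k_{j+1}}\|^2\le(1+C\varepsilon)e^{-1/\psi_{j+1}}\|u_{k_j}\|^2 . \tag{3.5}$$

**Lemma 3.2.** *Let $B,H,c>0$. Suppose that, for all small $\varepsilon$ and all $j\le c/\varepsilon$,*
$$\varepsilon\Phi_{k_j}\le c_0,\qquad \psi_j\le B+Hj+B\varepsilon j^2 .$$
*Then $\|g_k\|\le Ck^{-1/(2H)}e^{-\mu\varepsilon k/4}\|g_1\|$ for all $k\ge1$ and $\varepsilon\le\bar\varepsilon$.*

**Proof.** We have $1/\psi_j\ge1/(Hj)-C(j^{-2}+\varepsilon)$. By (3.5),
$$\|u_{k_j}\|^2\le Cj^{-1/H}\|g_1\|^2\qquad(j\le c/\varepsilon).$$
Since $k_j\le3j$, this proves the claim for $k\le c/\varepsilon$. For larger $k$, (2.2) gives $\|g_k\|\le C\varepsilon^{1/(2H)}e^{-\mu\varepsilon k/2}\|g_1\|$, and $(\varepsilon k)^{1/(2H)}e^{-\mu\varepsilon k/4}$ is bounded. If $\varepsilon$ is bounded away from zero, (2.2) alone suffices. $\square$

**Theorem 3.1.** *Under (H1)–(H2), both methods satisfy*
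$$\|g_k\|\le C\,k^{-1/(2K)}e^{-\mu\varepsilon k/4}\|g_1\|\qquad(k\ge1),$$
*with $C$ independent of $\varepsilon$. In particular $\mathcal E_k=O(k^{-1/(2K)})$. For the standard start, $C$ depends only on $K$ and $\|A\|/\mu$. For a two-point start it may also depend on the starting points.*

**Proof.** As long as $\varepsilon\psi_j\le c_0$, (3.1) gives
$$\psi_{j+1}\le\max\{B_0,\,(1+C\varepsilon)\psi_j+K\}.$$
For small $c$ and $\varepsilon$, induction on $j\le c/\varepsilon$ yields
$$\psi_j\le(1+C\varepsilon)^j(B_0+Kj)\le(1+2C\varepsilon j)(B_0+Kj)\le c_0/\varepsilon . \tag{3.6}$$
Apply Lemma 3.2 with $H=K$. $\square$

We turn to the test (1.3). Under (H3), let $\kappa_*$ be the ratio of the largest to the smallest multiple eigenvalue of $A$, and let $\kappa_*=1$ if there is none. Put
$$K_*=\frac{(\kappa_*-1)^2}{4\kappa_*}.$$
Formula (3.3) is an Euler step for the system
$$\dot u=e,\qquad \dot e=-P_eAu/R,\qquad R=\langle Au,u\rangle . \tag{3.7}$$
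This system defines a flow on the compact manifold of orthonormal pairs $(u,e)$.

**Lemma 3.3.** *Assume (H1) and (H3), and let $\eta>0$. There is $L>0$ with the following property. If a solution of (3.7) has $\langle A^{-1}u,e\rangle\le0$ on $[0,L]$, then $A$ has a multiple eigenvalue and $L^{-1}\int_0^L\omega\,dt<K_*+\eta$.*

**Proof.** Suppose that there are counterexamples with $L\to\infty$. By the Krylov–Bogolyubov argument, their occupation measures have a weak limit point $m$ that is invariant under the flow. On its support, $\langle A^{-1}u,e\rangle\le0$. This function is half the derivative of $\langle A^{-1}u,u\rangle$, so its $m$-integral is zero. Hence it vanishes on the support, which is an invariant set.

Take an orbit in the support and put $\gamma=\langle Au,e\rangle$. Then $\dot R=2\gamma$ and $\dot e=(-Au+\gamma e)/R$. Differentiating $\langle A^{-1}u,e\rangle=0$ gives $R\langle A^{-1}e,e\rangle=1$. Differentiating again gives $4\gamma\langle A^{-1}e,e\rangle=0$. Thus $\gamma=0$, $R$ is constant, and $\ddot u=-Au/R$.

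The component of $u$ in the eigenspace of $\lambda$ is therefore
$$a_\lambda\cos\big(t\sqrt{\lambda/R}\big)+b_\lambda\sin\big(t\sqrt{\lambda/R}\big).$$
The frequencies are distinct and $\|u\|^2\equiv1$. Hence $\|a_\lambda\|=\|b_\lambda\|$ and $a_\lambda\perp b_\lambda$ for every $\lambda$. For a simple eigenvalue this forces $a_\lambda=b_\lambda=0$.

So $A$ has a multiple eigenvalue, and $u$ lies in the sum of the multiple eigenspaces. The Kantorovich inequality gives $\omega\le K_*$ on the support of $m$. This contradicts the choice of the counterexamples. $\square$

**Lemma 3.4.** *Assume (H1)–(H3), and let $\eta,L$ be as in Lemma 3.3. There is $M$ with the following property for Method II. Suppose that $M\le\Phi_{k_j}\le1/(M\varepsilon)$ and that the next $N=\lceil LT_{k_j}\rceil$ transitions are regular. Then $A$ has a multiple eigenvalue and*
$$\psi_{j+N}\le\psi_j+(K_*+2\eta)N .$$

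**Proof.** Take counterexamples with $M\to\infty$, and write $T=T_{k_j}$. Over these transitions, (3.1) changes $\psi$ by $O(T)$. Since $\varepsilon T^2\to0$, all the values $T_{k_i}$ involved equal $T(1+o(1))$. Also $\langle\hat u,e\rangle=O(\varepsilon T)\to0$.

By (3.3), the pairs $(\hat u_{k_i},e_{k_i})$ form an Euler scheme for (3.7) with step $1/T$ and local error $o(1/T)$. A subsequence converges uniformly to a solution on $[0,L]$.

At each $k_i$, the first factor in (2.4) is positive because $T$ is large. So the second is nonpositive, and the limit satisfies $\langle A^{-1}u,e\rangle\le0$. The mean of the $\omega_{k_i}$ converges to the mean of $\omega$ on $[0,L]$, and the error in (3.1) tends to zero. Lemma 3.3 now gives a contradiction. $\square$

**Theorem 3.2.** *Under (H1)–(H3), Method II has the following properties.*

*(a) If the start is standard, or if all eigenvalues of $A$ are simple, then $\|g_k\|\le Cq^k\|g_1\|$ with $C$ and $q<1$ independent of $\varepsilon$. For the standard start, $C$ and $q$ depend only on $A$.*

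*(b) For every start, $\mathcal E_k=O(k^{-\beta})$ for each $\beta<1/(2K_*)$. If $K_*=0$, every $\beta$ is allowed.*

**Proof.** Fix $\eta>0$. Take $M$ from Lemma 3.4, so large that a regular transition with $\varepsilon\Phi\le1/M$ increases $\psi$ by at most $K+1$. Put $M_1=\max\{2M,B_0\}$.

Suppose that $\varepsilon\psi\le1/M$ before index $j$, and that $\psi_j>M_1$. Let $i<j$ be the last index with $\psi_i\le M_1$. All transitions from $i$ to $j$ are regular. Moreover $\psi_{i+1}\le M_1+K+1$, and $\Phi\ge M$ at $k_{i+1},\dots,k_j$. Divide the transitions from $i+1$ to $j$ into consecutive blocks as in Lemma 3.4, followed by an incomplete block.

(a) If the eigenvalues are simple, there is no complete block. Hence
$$\psi_j\le M':=M_1+(K+1)\big(2+L\sqrt{M_1+K+1}\big).$$
By induction, this holds for all $j$ when $\varepsilon$ is small. Then (3.5) gives a fixed contraction over at most three steps. The remaining values of $\varepsilon$ are covered by (2.2).

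For the standard start, choose one unit eigenvector for each distinct eigenvalue so that their span contains $g_0$. All residuals stay in this span. There $A$ acts as a diagonal matrix with simple eigenvalues, which does not depend on $g_0$. The preceding case applies.

(b) By (3.6), $\varepsilon\psi_j\le1/M$ for $j\le c/\varepsilon$ if $c$ and $\varepsilon$ are small. By the same estimate, the incomplete block has length $O(\sqrt j)$. Therefore
$$\psi_j\le M_1+K+1+(K_*+2\eta)j+O(\sqrt j)\le B+(K_*+3\eta)j .$$
Apply Lemma 3.2, and note that $\eta$ is arbitrary. $\square$

## 4. Slowly convergent examples

The examples are exact constructions in the limit $\varepsilon\to0$. For nonzero orthogonal vectors $u,v$, define
$$p=-Au+\frac{\langle Au,u+v\rangle}{\|v\|^2}v,\qquad v^+=\frac{\langle Au,u\rangle}{\|p\|^2}p,\qquad u^+=u+v^+ . \tag{4.1}$$

**Lemma 4.1.** *Assume (H1)–(H3). Suppose that $(u_k,h_k)\to(u,v)$ as $\varepsilon\to0$, with $u,v\ne0$. Then $u\perp v$, and Method I satisfies*
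$$g_{k+1},\,g_{k+2}\to u,\qquad (u_{k+2},h_{k+2})\to(u^+,v^+).$$
*If $\langle Au,v\rangle>0>\langle u,A^{-1}v\rangle$, then steps $k+1$ and $k+2$ pass the test (1.3) for small $\varepsilon$.*

**Proof.** By Lemma 2.1, $u\perp v$, $u_{k+1}\to u$ and $h_{k+1}/\varepsilon\to p$. Here $p\ne0$, since $\langle p,u\rangle=-\langle Au,u\rangle$. A second use of (2.3) gives the limits.

The two tests have limiting factors $\langle Au,u+v\rangle$, $\langle u,A^{-1}v\rangle$ and $\langle Au,u\rangle$, $\langle u,A^{-1}p\rangle$. The last factor is negative by (4.1). $\square$

Describe $(u,v)$, up to a positive multiple, by the *state* $(\hat u,e,T)$, where $e=v/\|v\|$ and $T=\|u\|/\|v\|$. Put $w=P_eA\hat u/R-\hat u$. This vector is orthogonal to $\hat u$ and $e$, and $\|w\|^2=\omega$. With $z=Te-w$ we have $p=R\|u\|(z-\hat u)$, and (4.1) becomes
$$T_+^2=\|z\|^2=T^2+\omega,\qquad \hat u^+=\frac{T_+\hat u+z/T_+}{\sqrt{1+T_+^2}},\qquad e^+=\frac{z-\hat u}{\sqrt{1+T_+^2}},\qquad \frac{\|u^+\|^2}{\|u\|^2}=\frac{T_+^2}{1+T_+^2}. \tag{4.2}$$
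Thus $T$ never decreases, and a large $T$ means slow convergence. The map (4.2) extends continuously to states with $T=0$ and $\omega>0$.

For the next two lemmas, let $A=A_0=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_1,\lambda_2)$ with $0<\lambda_1<\lambda_2$ and $\lambda_1\lambda_2=1$. Put $\nu=(\lambda_1+\lambda_2)/2$. Then $\nu^2=1+K$ and $A^2=2\nu A-I$.

We consider states for which the compression of $A$ to $\operatorname{span}\{\hat u,e\}$ has determinant $1$. This property is preserved. Indeed, it says that the quadratic form
$$x\mapsto R\langle Ax,x\rangle-\langle A\hat u,x\rangle^2-\|x\|^2+\langle\hat u,x\rangle^2$$
vanishes at $e$. The identity $A^2=2\nu A-I$ shows that $A\hat u$ lies in the kernel of this form. So the form also vanishes at $p$, and $\hat u,p$ span the next plane.

For such a state, put
$$\tau=\xi+\mathrm i\chi=\frac{\langle A\hat u,e\rangle+\mathrm i}{R},\qquad \zeta=\tau-\mathrm i\nu .$$
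Then the value of $\langle Ax,x\rangle$ at $x=a\hat u+a'e$ is $R|a+a'\tau|^2$. Also
$$\omega=2\nu\chi-|\tau|^2-1=K-|\zeta|^2 .$$

Every $\tau$ with $|\zeta|^2\le K$ comes from an orthonormal pair. The required compression has determinant $1$ and trace $2\nu-\omega/\chi$, so its eigenvalues lie in $[\lambda_1,\lambda_2]$. Realize them as Rayleigh quotients of unit vectors in the first two and the last two coordinates, and rotate this pair within its span.

Since $\langle A\hat u,z\rangle=R(T\xi-\omega)$, the map (4.2) reduces to
$$T_+^2=T^2+\omega,\qquad \tilde\tau=\frac{T\xi-\omega}{T_+}+\mathrm i\chi,\qquad \tau_+=\frac{T_+\tilde\tau-1}{T_++\tilde\tau}. \tag{4.3}$$
We run this map backwards in the region
$$\mathcal D=\{(T,\tau):\ T\ge0,\ \ \omega>0,\ \ T|\zeta|^2\le\omega\xi\}.$$
At a point of $\mathcal D$ with $T>0$,
$$0\le\xi\le|\zeta|\le K/T,\qquad\text{and}\qquad \omega\ge K/2\ \text{ if }\ \xi\le T. \tag{4.4}$$

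**Lemma 4.2.** *Each $(T_+,\tau_+)\in\mathcal D$ with $T_+>0$ and $\xi_+\le T_+$ has a preimage $(T,\tau)\in\mathcal D$ under (4.3) that depends continuously on it. This preimage has $\xi>0$, and $T=0$ exactly when $\xi_+=T_+$.*

**Proof.** Put
$$\tilde\tau=\tilde\xi+\mathrm i\tilde\chi=\frac{1+T_+\tau_+}{T_+-\tau_+},\qquad \tilde\zeta=\tilde\tau-\mathrm i\nu,\qquad \theta=\frac{1+T_+^2}{|T_+-\tau_+|^2}.$$
Expansion, using $\nu^2=1+K$, gives
$$T_++\tilde\xi=\theta(T_+-\xi_+),\qquad \tilde\chi=\theta\chi_+,\qquad K-|\tilde\zeta|^2=\theta\omega_+,$$
$$T_+|\tilde\zeta|^2+K\tilde\xi=\theta\big(T_+|\zeta_+|^2-K\xi_+\big)\le-\theta|\zeta_+|^2\xi_+\le0 . \tag{4.5}$$
Define
$$Y=\sqrt{(T_++\tilde\xi)^2+\theta\omega_+},\qquad T=\frac{T_+(T_++\tilde\xi)}{Y},\qquad \xi=Y-T,\qquad \chi=\tilde\chi .$$
Then $0\le T<T_+$ and $K-(\chi-\nu)^2=Y^2-2TY+T_+^2$. Hence $\omega=T_+^2-T^2>0$ and $T\xi-\omega=T_+\tilde\xi$. So $(T,\tau)$ is a preimage.

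These two relations and $K=\omega+|\zeta|^2$ give
$$Y\big(T|\zeta|^2-\omega\xi\big)=T_+\big(T_+|\tilde\zeta|^2+K\tilde\xi\big).$$
By (4.5), the preimage lies in $\mathcal D$, and in particular $\xi\ge0$.

Suppose that $\xi=0$. Then $T=Y>0$, so $\zeta=0$ and equality holds throughout (4.5). This forces $\zeta_+=0$. But then $\chi=\nu(1+T_+^2)/(\nu^2+T_+^2)\ne\nu$, contradicting $\zeta=0$. $\square$

**Lemma 4.3.** *(i) The map (4.3) has an infinite forward orbit with $T_j>0$, $\xi_j>0$ and $T_j^2=Kj+O(\log j)$.*

*(ii) For each $T_*$, some point of $\mathcal D$ with $T=0$ has a forward iterate with $T>T_*$.*

**Proof.** Start at $(t,\mathrm i\nu)\in\mathcal D$ with $t^2>3K$. Apply Lemma 4.2 repeatedly while $\xi<T$. By (4.4), this condition holds whenever $T^2>K$. Every backward step lowers $T^2$ by at most $K$, and every step but the last lowers it by at least $K/2$. The process therefore stops after $J(t)<\infty$ steps, at a point with $\xi\ge T>0$. Moreover $J(t)\to\infty$ as $t\to\infty$.

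(i) Each of these backward orbits meets the compact set $\mathcal D\cap\{2K\le T^2\le3K\}$. Letting $t\to\infty$ and passing to a subsequence, we obtain an infinite forward orbit in $\mathcal D\cap\{T^2\ge2K\}$. By continuity, each of its points is the preimage of the next one given by Lemma 4.2. Thus $\xi_j>0$.

By (4.4), $T_j^2\ge2K+jK/2$, and hence
$$K\ge\omega_j\ge K-\frac{K^2}{T_j^2}\ge K-\frac{2K}{j+4}.$$
Summation gives the claim.

(ii) Suppose that the final point had $\xi>T$ for all large $t$. Then $J$ would be locally constant on a half-line, which contradicts $J(t)\to\infty$. So the final point has $\xi=T$ for some $t>T_*$. One more backward step gives $T=0$. $\square$

**Theorem 4.1.** *Assume (H1)–(H3), and suppose that $A$ has at least two distinct multiple eigenvalues. There is a two-point start for which both methods satisfy*
$$\mathcal E_k\ge\lim_{\varepsilon\to0}\|g_k\|\ge c\,k^{-1/(2K_*)}\qquad(k\ge1),$$
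*with $c>0$. Hence the exponent in Theorem 3.2(b) is optimal for every such $A$. For two-point starts, the exponent in Theorem 3.1 is optimal for every $K>0$.*

**Proof.** Restrict $A$ to the span of two eigenvectors for each of the two extreme multiple eigenvalues, and rescale. This reduces the problem to $A=A_0$, with $K=K_*$.

Let $(u^j,v^j)$ realize the orbit of Lemma 4.3(i). Since $A^{-1}=2\nu I-A$ and $\xi_j>0$,
$$\langle u^j,A^{-1}v^j\rangle=-\langle Au^j,v^j\rangle<0 .$$
Choose $x_0,x_1$ with $g_0=u^0-2v^0$ and $g_1=u^0-v^0$. Both $\langle g_1,h_0\rangle$ and $\langle g_1,A^{-1}h_0\rangle$ are negative, so step $1$ passes the test for small $\varepsilon$. Then $u_1=u^0$ and $h_1\to v^0$.

By Lemma 4.1 and induction, the two methods coincide up to any given index when $\varepsilon$ is small, and $g_{2j+2},g_{2j+3}\to u^j$. Finally, (4.2) gives
$$\log\frac{\|u^j\|^2}{\|u^0\|^2}=-\sum_{i=1}^j\log(1+T_i^{-2})=-\frac{\log j}{K}+O(1).\qquad\square$$

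**Remark 4.1.** The test already matters for a symmetric $2\times2$ matrix with distinct eigenvalues. There $w=0$ in (4.2). So Method I has the limiting factor $(T^2/(1+T^2))^{1/4}$ per step, which two-point starts make arbitrarily close to $1$.

For Method II and small $\varepsilon$, Lemma 3.4 forces a plain step soon after $\Phi$ exceeds $M$. From then on, the constants in the proof of Theorem 3.2(a) depend only on $A$. Its limiting factor is therefore bounded away from $1$ independently of the start.

## 5. Application to windowed Anderson acceleration

AA(1) is normally run from the standard start. Its restarted version takes a plain step at every even index. Under (H1)–(H3), the computation in Lemma 3.1(ii) shows that the restarted version satisfies
$$\|g_{2j}\|\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^j\|g_0\|\qquad(0<\varepsilon\le\bar\varepsilon).$$
The windowed version has no bound of this kind.

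**Theorem 5.1.** *Let $\kappa>1$ and $0<q<1$. There is a positive definite diagonal $4\times4$ matrix $A$, with distinct eigenvalues and condition number below $\kappa$, with the following property. For all $x_0$ in a nonempty open set, Method I with the standard start satisfies*
$$\lim_{\varepsilon\to0}\|g_k\|\ge c(x_0)\,q^k\qquad(k\ge0),$$
*where $c(x_0)>0$.*

**Proof.** If $u^0=g_0$ is not an eigenvector, the limit of $(u_1,h_1)$ is given by (4.2) with $T=0$ and $z=\hat u-A\hat u/R$. Call the resulting orbit $(u^j,v^j)$ *standard*. Choose $T_*$ with $T_*^2/(1+T_*^2)\ge q^4$. Since $T$ never decreases, it suffices to find one standard orbit that reaches $T>T_*$. That condition is open in $x_0$.

*Choice of the matrix.* Take $A_0$ with $\lambda_2/\lambda_1<\kappa$. Lemma 4.3(ii) gives a state $(\hat u_*,e_*,0)$ with $\omega>0$ whose orbit reaches $T>T_*$.

Let $\Pi$ be the plane of the first two coordinates. Rotating within the eigenspaces, we may assume $e_*\in\Pi$. By a small perturbation, we may also assume that the component $a$ of $\hat u_*$ in $\Pi$ is nonzero.

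By continuity, the orbit of this state still reaches $T>T_*$ for
$$A=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3,\lambda_4),\qquad \lambda_3=\lambda_1-\delta,\quad \lambda_4=\lambda_2+\delta,$$
if $\delta>0$ is small. Fix such a $\delta$, with the condition number below $\kappa$. At $T=0$ the map (4.2) does not depend on the sign of $e$. So it remains to approximate $(\hat u_*,\pm e_*,0)$ by states on standard orbits.

*A planar orbit.* Let $\eta>0$ be small, with $\pi^{-1}\arctan\eta$ irrational. Below, all constants are independent of $\eta$ and of the indices.

Take a standard orbit in $\Pi$ with $T_1=\eta$, and mark its quantities by bars. It has $\bar T_j=\eta$ for $j\ge1$ and $\|\bar u^{j+1}\|\le\eta\|\bar u^j\|$. Each step rotates its frame by $\pi/2-\arctan\eta$. Hence we can choose $m\ge2$ such that the direction of $\bar u^m$ is within $\eta$ of $a/\|a\|$. Then $\bar e^m=\pm e_*+O(\eta)$.

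On any standard orbit, with $\xi_j=\langle A\hat u^j,e^j\rangle/R_j$, formula (4.1) reads
$$u^{j+1}=(1+\beta_j-t_jA)u^j-\beta_ju^{j-1},$$
$$t_j=\frac1{R_j(1+T_{j+1}^2)},\qquad \beta_j=\frac{T_j(T_j+\xi_j)}{1+T_{j+1}^2},\qquad\beta_0=0 .$$
For $i=3,4$, the $i$th coordinate is therefore $u^j_i=u^0_i\,r_0\cdots r_{j-1}$, where
$$r_j=1+\beta_j-t_j\lambda_i-\beta_j/r_{j-1}. \tag{5.1}$$
On the planar orbit, $\bar R_j\in[\lambda_1,\lambda_2]$. Thus $|1-\lambda_i/\bar R_j|\ge2c$, where $c=\delta/(2\lambda_2)$. Since $\bar\beta_j=O(\eta)$, induction in (5.1) gives $|\bar r_j|\ge c$.

*Perturbation of the planar orbit.* Let $u^0$ have component $\bar u^0$ in $\Pi$, and determine its other coordinates by
$$u^0_i\,\bar r_0\cdots\bar r_{m-1}=\|\bar u^m\|\,\frac{\hat u_{*,i}}{\|a\|}\qquad(i=3,4). \tag{5.2}$$
With $\alpha_j=(\eta/c)^{m-j}$, we have $u^0_i\,\bar r_0\cdots\bar r_{j-1}=O(\alpha_j\|\bar u^j\|)$ for $0\le j\le m$.

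For $j\ge1$, let $D_j$ be the largest of the following errors, measured against the planar orbit:

- the absolute errors in $\hat u^j$ and $e^j$;
- the relative errors in $T_j$ and $\|u^j\|$;
- the relative errors in $r_{j-1}$ and $r_0\cdots r_{j-1}$, for $i=3,4$.

The initial vector $z^0$ differs by $O(\alpha_0)=O(\eta\alpha_1)$ from $\bar z^0$, which has norm $\eta$. Hence $D_1=O(\alpha_1)$.

Suppose that $j\le m-1$ and $D_j\le1/2$. Then the last two coordinates of $\hat u^j$ and of $e^j=T_j(u^j-u^{j-1})/\|u^j\|$ are $O(\alpha_j)$. The plane of these two vectors is thus within $O(\alpha_j)$ of the invariant plane $\Pi$. Consequently $w^j=O(\alpha_j)$, and the component of $w^j$ in $\Pi$ is $O(\alpha_j^2)$.

For $j\le m-2$ this gives $z^j=T_j(e^j+O(\alpha_{j+1}))$, with $\alpha_{j+1}\le\eta/c$. By (4.2) and (5.1),
$$D_{j+1}\le C(D_j+\alpha_{j+1}).$$
We may take $C$ so large that $D_1\le C\alpha_1$. If $\eta$ is small, induction then gives $D_j\le2C\alpha_j$ for all $j\le m-1$.

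*The last step.* Now $D_{m-1}$, $w^{m-1}$ and $T_m$ are $O(\eta)$, and the component of $w^{m-1}$ in $\Pi$ is $O(\eta^2)$. By (4.2), $e^m=\bar e^m+O(\eta)$, and the component of $u^m$ in $\Pi$ is $\bar u^m+O(\eta\|\bar u^m\|)$.

By (5.1), $r_{m-1}=\bar r_{m-1}(1+O(\eta))$. Hence (5.2) gives the other two coordinates, and
$$\frac{u^m}{\|\bar u^m\|}=\frac{\hat u_*}{\|a\|}+O(\eta).$$
The state at index $m$ is therefore within $O(\eta)$ of $(\hat u_*,\pm e_*,0)$. Taking $\eta$ small completes the proof. $\square$

## 6. Concluding remarks

On strongly monotone affine equations, one secant pair suffices for convergence uniform in the scale, but the guaranteed rate is only a power of $k$. For symmetric matrices, the descent test of [9] makes the rate linear from the standard start or for simple eigenvalues. It also removes all simple eigenvalues from the worst exponent.

The results have the following limits.

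- They concern the two directions with unit steps, not the complete projection algorithm of [9].
- The lower bounds let $\varepsilon\to0$ at fixed $k$. At fixed $\varepsilon$, convergence is linear by (2.2).
- Optimality of the exponent is proved for two-point starts. We have not determined the best dimension-independent bound for the standard start.
- We do not know whether the constants in Theorem 3.2(a) for the standard start can be bounded in terms of $\kappa$ alone.
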